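\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{Local limit theorem and lattice laws for products of random singular matrices related to Hill's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mariano and Panzo proved a central limit theorem for products of certain random singular matrices arising from Hill's equation, and found the laws for which its variance vanishes. We ask for which laws the local limit theorem fails. Under their moment condition, we show that such a law is supported on at most three points of each sign, and we list all such laws whose atoms have a single sign. Three atoms of one sign do occur, and the plastic number gives an example with four atoms of mixed signs. For analogous $d\times d$ matrices attached to points of hyperbolic space, the largest possible number of atoms lies between $d(d-1)/2$ and $d(d+1)/2$. The proofs combine Galois conjugation with positive definite kernels.
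\end{abstract}

\noindent\textbf{Keywords:} products of random matrices; local limit theorem; lattice distribution; Hill's equation; positive definite kernel.

\smallskip
\noindent\textbf{AMS MSC 2020:} Primary 60B20, 60F05; Secondary 37H15, 11R04, 52C10.

\section{Introduction}

\subsection{Singular matrices from the random Hill's equation}

We study the products $S_n=Y_n\cdots Y_1$ of the matrices
\begin{equation}\label{eq:hill}
Y_j=\begin{bmatrix}1&x_j\\ 1/x_j&1\end{bmatrix},
\end{equation}
where the $x_j$ are independent with a common law $\mu$ on $\R\setminus\{0\}$. Up to scalar factors, these matrices approximate the transfer matrices of a Hill's equation with random parameters in the highly unstable regime; see Adams and Bloch \cite{AB} and Adams, Bloch, and Lagarias \cite{ABL}. The case $x_j>0$ is the one treated in \cite[Section 3]{AB}.

Fix any matrix norm. The fluctuations of $\log\|S_n\|$ on the scale $\sqrt n$ are described by the following central limit theorem (CLT).

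\begin{prop}\label{prop:MP}
\emph{Mariano--Panzo \cite{MP}}\\
Put $X_j=\log|1+x_{j+1}/x_j|$ and assume that
\begin{equation}\label{eq:moment}
\E\big[X_1^2\big]<\infty.
\end{equation}
Then $(\log\|S_n\|-n\lambda)/\sqrt n$ converges in law to $N(0,\sigma^2)$, where
\begin{equation}\label{eq:constants}
\lambda=\E[X_1],\qquad \sigma^2=\Var X_1+2\Cov(X_1,X_2).
\end{equation}
The variance vanishes exactly when $\mu$ is a point mass or is supported on two points with ratio $-3\pm2\sqrt2$.
\end{prop}

The logarithmic moments also assumed in \cite{MP} follow from \eqref{eq:moment}, because $\log|x_2/x_1|=\log|1+x_2/x_1|-\log|1+x_1/x_2|$. Benson, Gould, Mariano, Newcombe, and Vaidman \cite{BGMNV} extended the CLT to general singular $2\times2$ matrices, with a coboundary criterion for $\sigma^2=0$.

\subsection{Local limit theorem for products of random matrices}

We want to know when the Gaussian approximation remains valid on intervals of fixed length. We say that the \emph{local limit theorem} (LLT) holds if $\sigma>0$ and, for every bounded interval $I$,
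\begin{equation}\label{eq:LLT}
\lim_{n\to\infty}\ \sup_{y\in\R}\Big|\sigma\sqrt{2\pi n}\;\PP\big(\log\|S_n\|-n\lambda\in y+I\big)-|I|\,e^{-y^2/(2\sigma^2n)}\Big|=0.
\end{equation}

For invertible matrices, Le Page \cite{LP} proved a local limit theorem under a non-arithmeticity hypothesis. This hypothesis was later shown to be automatic for strongly irreducible proximal semigroups in dimension at least two; see \cite{BQ}. Grama, Quint, and Xiao \cite{GQX} recently weakened proximality to non-compactness in the projective group. Without irreducibility, Barrientos and Malicet \cite{BM} obtain a local limit theorem with non-arithmeticity as an assumption.

For the matrices \eqref{eq:hill}, non-arithmeticity is not automatic. Put
\begin{equation}\label{eq:c}
c(a,b)=\frac{|a+b|}{2\sqrt{|ab|}}.
\end{equation}
We call $\mu$ a \emph{lattice law} if there is a real number $q>1$ such that
\begin{equation}\label{eq:lattice}
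c(x_1,x_2)\in q^{\Z}\quad\text{almost surely}.
\end{equation}
The degenerate laws of Proposition \ref{prop:MP} are those with $c(x_1,x_2)=1$ almost surely. We will see that, under \eqref{eq:moment}, the LLT fails precisely for the lattice laws. The problem, which as far as we know has not been considered, is to find them.

\subsection{Matrices with entries in a multiplicative group}

This is a Diophantine problem. Up to scaling, $N$ atoms together with $q$ provide $N$ real parameters, while \eqref{eq:lattice} imposes $N(N-1)/2$ equations. The system is therefore overdetermined when $N\geq4$. However, the integer exponents are unbounded and $q$ may be arbitrarily close to $1$, and Example \ref{ex:plastic} shows that solutions with $N=4$ exist.

The closest earlier result that we know is due to Alon and Solymosi \cite{AS}, who used the subspace theorem to bound the size of low-rank matrices with entries in a multiplicative group of finite rank. Their Theorem 9 applies to the matrix $\big[(a+b)/(2\sqrt{|ab|})\big]$ indexed by the atoms, and bounds the number of atoms by an absolute constant. Constants obtained in this way are very large. Even for the equation $x+y=1$ in a group of rank $r$, the bound of Beukers and Schlickewei \cite{BS} is $2^{8r+8}$. For subsets of $\R^d$ whose distances lie in a group of rank one, the bound in \cite{AS} is $\exp(O(d^8))$.

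Our argument uses no Diophantine approximation and gives the optimal bound for each sign. We show that $q$ has a Galois conjugate $\theta$ inside the unit disc. Replacing $q$ by $\theta$ preserves the rank of the matrix. Taking squared moduli of the entries then produces a \emph{negative} entrywise power of the original matrix. For atoms of one sign this power is positive definite, which is incompatible with the rank condition once there are four of them.

The results are stated in Section \ref{sec:main}. Section \ref{sec:prelim} collects the probabilistic and algebraic tools, Section \ref{sec:proofs} contains the proofs of the theorems, and Section \ref{sec:examples} gives explicit examples.

\section{Main results}\label{sec:main}

The paper makes three contributions.
\begin{enumerate}
\item We bound the number of atoms of each sign of a lattice law, list the lattice laws of one sign, and deduce a criterion for the LLT (Theorems \ref{thm:lattice} and \ref{thm:LLT}).
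\item For a $d$-dimensional version of the model with $x_j>0$, we determine the largest number of atoms asymptotically (Theorem \ref{thm:hyp}).
\item For general singular $2\times2$ matrices with a second logarithmic moment, we give a sufficient condition for the LLT that only counts ranges and kernels (Theorem \ref{thm:general}).
\end{enumerate}

\begin{thm}\label{thm:lattice}
Let $\mu$ be a law on $\R\setminus\{0\}$.
\begin{enumerate}[label=\emph{\roman*.}]
\item If $\mu$ is a lattice law, then it is supported on at most three positive and at most three negative points.
\item Suppose that $\mu$ is carried by $(0,\infty)$ or by $(-\infty,0)$. Then $\mu$ is a lattice law if and only if its support has at most two points or equals
\begin{equation}\label{eq:three}
\Big\{a\big(q^k-\sqrt{q^{2k}-1}\big)^2,\ \ a,\ \ a\big(q^l+\sqrt{q^{2l}-1}\big)^2\Big\}.
\end{equation}
Here $a\neq0$, the positive integers $k,m,l$ satisfy $\gcd(k,m,l)=1$ and $m^2<4kl$, and $q>1$ solves
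\begin{equation}\label{eq:q}
(q^m-1)^2=(1-q^{-2k})(1-q^{-2l}).
\end{equation}
For each such triple $(k,m,l)$ there is exactly one solution $q>1$, and the support determines the triple.
\end{enumerate}
\end{thm}

Thus, up to scaling, the three-point lattice supports of one sign are indexed by the primitive positive definite forms $kX^2+mXY+lY^2$ with $m>0$.

\begin{thm}\label{thm:LLT}
Assume \eqref{eq:moment}. Then the LLT holds for the matrices \eqref{eq:hill} if and only if $\mu$ is not a lattice law. In particular, it holds whenever the support of $\mu$ contains four points of the same sign. If $\mu$ is a lattice law, then there are $\ell>0$ and a bounded sequence $(y_n)$ such that
\begin{equation}\label{eq:gap}
\PP\big(\log\|S_n\|-n\lambda\in[y_n,y_n+\ell]\big)=0\quad\text{for all }n\geq1.
\end{equation}
\end{thm}

\begin{rem}
These theorems give a complete answer in the setting of \cite{ABL}, where the sign of $x_j$ is independent of $|x_j|$. Indeed, if both signs occur there, an atom at $a$ forces an atom at $-a$, which violates \eqref{eq:moment}. So the only exceptions to the LLT are those in Theorem \ref{thm:lattice}.ii.
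\end{rem}

\begin{rem}
The words ``of the same sign'' cannot be dropped, by Example \ref{ex:plastic}. The largest total number of atoms of a lattice law is therefore $4$, $5$, or $6$. We have not been able to decide which, and we do not classify the lattice laws of mixed sign.
\end{rem}

For the next result, let $d\geq2$, $J=\operatorname{diag}(1,-1,\dots,-1)$, and $[w,w']=w^TJw'$ for $w,w'\in\R^d$. Let $\HH^{d-1}$ be the set of $w$ with $[w,w]=1$ and positive first coordinate. This is hyperbolic space, and $[w,w']$ is the hyperbolic cosine of the distance between $w$ and $w'$. Consider
\begin{equation}\label{eq:lorentz}
Y_j=2\,w_jw_j^TJ,\qquad w_j\in\HH^{d-1}\text{ i.i.d.}
\end{equation}
If $d=2$ and $w_j=(\cosh t_j,\sinh t_j)^T$, then conjugation by $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ turns \eqref{eq:lorentz} into \eqref{eq:hill} with $x_j=e^{2t_j}$. A law on $\HH^{d-1}$ is called a lattice law if \eqref{eq:lattice} holds with $c(w,w')=[w,w']$.

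\begin{thm}\label{thm:hyp}
A lattice law on $\HH^{d-1}$ is supported on at most $d(d+1)/2$ points, and there are lattice laws with $d(d-1)/2$ atoms. If $X_j=\log(2[w_j,w_{j+1}])$ satisfies \eqref{eq:moment}, then the LLT with the constants \eqref{eq:constants} holds for the matrices \eqref{eq:lorentz} if and only if the law of $w_1$ is not a lattice law.
\end{thm}

The last result concerns the general singular matrices studied in \cite{BGMNV}. Their ranges and kernels are points of the real projective line.

\begin{thm}\label{thm:general}
Let $Y_j=u_jv_j^T$, where the $(u_j,v_j)$ are i.i.d.\ pairs of nonzero vectors in $\R^2$, and assume that $X_j=\log|v_{j+1}^Tu_j|$ satisfies \eqref{eq:moment}. If the laws of the range and of the kernel of $Y_1$ each have at least nine points in their support, then the LLT holds with the constants \eqref{eq:constants}. If $Y_1$ has positive entries, then nine can be replaced by five.
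\end{thm}

We do not claim that nine and five are optimal. Examples \ref{ex:plastic} and \ref{ex:golden} show that they cannot be lowered to four and three, respectively.

\section{Preliminary results}\label{sec:prelim}

\subsection{A local limit theorem for block factors}

Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $f$ and $R$ be measurable functions of two variables, almost surely finite at $(\xi_1,\xi_2)$. Put $X_j=f(\xi_j,\xi_{j+1})$ and
\begin{gather}
Z_n=X_1+\dots+X_{n-1}+R(\xi_1,\xi_n),\label{eq:Z}\\
W=f(\xi_1,\xi_2)+f(\xi_2,\xi_3)-f(\xi_1,\xi_4)-f(\xi_4,\xi_3).\label{eq:W}
\end{gather}
The next proposition is of a standard type and we do not claim it as new. See Herv\'e and P\`ene \cite{HP}, and Dolgopyat and Sarig \cite{DS}, whose ``balance'' plays the role of $W$. We include a short proof that accommodates the term $R$.

\begin{prop}\label{prop:block}
Assume \eqref{eq:moment} and define $\lambda,\sigma^2$ by \eqref{eq:constants}. If $\PP(W\in\delta\Z)<1$ for every $\delta>0$, then $\sigma>0$ and \eqref{eq:LLT} holds with $Z_n$ in place of $\log\|S_n\|$.
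\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $\phi_n$ be the characteristic function of $Z_n-n\lambda$. The sequence $(X_j)$ is stationary, $1$-dependent, and square integrable, and the law of $R(\xi_1,\xi_n)$ is the same for all $n\geq2$. Diananda's CLT \cite[Theorem 2]{Dia} therefore gives
\begin{equation}\label{eq:cf}
\phi_n(t/\sqrt n)\to e^{-\sigma^2t^2/2}.
\end{equation}

Put $\psi_t(a,b)=\E\exp\big(\ii t(f(a,\xi_2)+f(\xi_2,b))\big)$. Then
\[
\chi(t):=\E\,e^{\ii tW}=\E\,|\psi_t(\xi_1,\xi_3)|^2\in[0,1].
\]
Let $p=\lfloor n/3\rfloor$ and integrate first over $\xi_2,\xi_5,\dots,\xi_{3p-1}$. None of these variables occurs in $R(\xi_1,\xi_n)$, and their pairs of neighbors are disjoint. Hence
\[
|\phi_n(t)|\leq\E\prod_{i=1}^p|\psi_t(\xi_{3i-2},\xi_{3i})|\leq\chi(t)^{p/2}.
\]
By hypothesis, $\chi(t)<1$ for $t\neq0$, and $\chi(t)=1-\frac12\E[W^2]t^2+o(t^2)$ with $0<\E[W^2]<\infty$. So for every $T>0$ there is $\kappa>0$ such that
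\begin{equation}\label{eq:dom}
|\phi_n(t/\sqrt n)|\leq e^{-\kappa t^2}\qquad(n\geq3,\ |t|\leq T\sqrt n).
\end{equation}
Comparison with \eqref{eq:cf} shows that $\sigma>0$.

Let $h$ be continuous and integrable, and suppose that $\hat h(t)=\int h(s)e^{-\ii ts}\,ds$ has compact support. Fourier inversion gives
\[
\sqrt n\,\E\,h(Z_n-n\lambda-y)=\frac1{2\pi}\int\hat h(t/\sqrt n)\,\phi_n(t/\sqrt n)\,e^{-\ii ty/\sqrt n}\,dt.
\]
By \eqref{eq:cf}, \eqref{eq:dom}, and dominated convergence, the right side equals
\[
\frac{\hat h(0)}{\sigma\sqrt{2\pi}}\,e^{-y^2/(2\sigma^2n)}+o(1),
\]
uniformly in $y$. Finally, for every $\varepsilon>0$ there are functions $h_-\leq\mathbf 1_I\leq h_+$ of this kind with $\int(h_+-h_-)<\varepsilon$, for instance the Beurling--Selberg functions \cite{Vaa}. This gives \eqref{eq:LLT}.
\end{proof}

\subsection{Product form and reduction to atoms}

For matrices of rank one $Y_j=u_jv_j^T$, in any dimension, multiplying out gives
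\begin{equation}\label{eq:product}
\log\|S_n\|=\sum_{j=1}^{n-1}\log|v_{j+1}^Tu_j|+\log\|u_nv_1^T\|.
\end{equation}
This is the block factor representation used in \cite{MP,BGMNV}, and it has the form \eqref{eq:Z}.

For \eqref{eq:hill}, take $\xi_j=x_j$, $u_j=(1,1/x_j)^T$, and $v_j=(1,x_j)^T$. Then
\[
f(a,b)=\log|1+b/a|=\log\big(2c(a,b)\big)+\tfrac12\log|b|-\tfrac12\log|a|.
\]
For \eqref{eq:lorentz}, take $\xi_j=u_j=w_j$ and $v_j=2Jw_j$, so that $f=\log(2c)$. In both models $c$ is symmetric, $c(a,a)=1$, and
\begin{gather}
W=\log\frac{c(\xi_1,\xi_2)\,c(\xi_2,\xi_3)}{c(\xi_1,\xi_4)\,c(\xi_4,\xi_3)},\label{eq:Wc}\\
\log\|S_n\|=(n-1)\log2+\sum_{j=1}^{n-1}\log c(\xi_j,\xi_{j+1})+R_0(\xi_1,\xi_n),\label{eq:Sc}
\end{gather}
where the function $R_0$ does not depend on $n$.

\begin{lem}\label{lem:atoms}
In either model, let $\mu$ be the law of $\xi_1$ and suppose that $c(\xi_1,\xi_2)>0$ almost surely. The following are equivalent:
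\begin{enumerate}[label=\emph{\alph*.}]
\item $\mu$ is a lattice law;
\item $W\in\delta\Z$ almost surely for some $\delta>0$;
\item $\mu$ is purely atomic, and there is $q>1$ with $c(a,b)\in q^\Z$ for all atoms $a,b$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:atoms}]
Clearly (c) implies (a), and (a) implies (b) by \eqref{eq:Wc}. Assume (b). We may suppose that $\mu$ is not a point mass.

Take an i.i.d.\ sample $\zeta,\eta_0,\eta_1,\dots$ from $\mu$. By Fubini's theorem we can fix a realization in which the $\eta_i$ are dense in the support and, for $\mu$-almost every $\xi$, the expression \eqref{eq:Wc} evaluated at $(\xi,\eta_i,\zeta,\eta_0)$ lies in $\delta\Z$ for all $i\geq1$. For such $\xi$, each ratio $c(\xi,\eta_i)/c(\xi,\eta_0)$ belongs to a fixed countable set. To see that $\mu$ is purely atomic, it suffices to show that finitely many of these ratios determine $\xi$ up to finitely many choices.

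In the model \eqref{eq:hill}, choose $\eta_i\neq\eta_0$. The corresponding ratio determines $(\xi+\eta_i)/(\xi+\eta_0)$ up to sign, and so determines $\xi$ up to two choices.

In the model \eqref{eq:lorentz}, let $V$ be the linear span of the support, and choose $\eta_0,\dots,\eta_m$ spanning $V$. If $\xi,\xi'\in V\cap\HH^{d-1}$ give the same $m$ ratios, then for some $\kappa>0$ the vector $\xi-\kappa\xi'$ is $[\,\cdot\,,\cdot\,]$-orthogonal to $V$. In particular it is orthogonal to itself and to $\eta_0$. The form is negative definite on the orthogonal complement of $\eta_0$, so this vector vanishes and $\xi=\xi'$.

Finally, for atoms $a,b$, the event $(\xi_1,\xi_2,\xi_3,\xi_4)=(a,b,a,a)$ has positive probability, and on it $W=2\log c(a,b)$. Thus (c) holds with $q=e^{\delta/2}$.
\end{proof}

\subsection{Small conjugates and negative powers}

The following lemma is the only arithmetic input of the paper.

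\begin{lem}\label{lem:conj}
Let $[n_{ij}]$ be an $N\times N$ integer matrix and put $M(z)=[z^{n_{ij}}]$. Let $q>1$ satisfy $\rank M(q)\leq d<N$. Suppose that the identity is the only permutation $\pi$ of $\{1,\dots,d+1\}$ that minimizes $\sum_i n_{i\pi(i)}$. Then $q$ is algebraic and has a Galois conjugate $\theta$ with $0<|\theta|<1$. Moreover, $\rank M(\theta)\leq d$ and there is $r>0$ such that
\begin{equation}\label{eq:power}
|M(\theta)_{ij}|^2=M(q)_{ij}^{-r}\quad\text{for all }i,j.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:conj}]
The leading minor of $M(z)$ of order $d+1$ has the form $z^eP(z)$, where $e\in\Z$, $P\in\Z[z]$, and $P(0)=1$. The rank assumption gives $P(q)=0$. Let $Q$ be an irreducible factor of $P$ in $\Z[z]$ that vanishes at $q$. Since $Q(0)=\pm1$, the product of the roots of $Q$ is nonzero and has modulus at most $1$. One root is $q>1$, so another root $\theta$ satisfies $0<|\theta|<1$.

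Every minor of $M(z)$ of order $d+1$ is an integer Laurent polynomial that vanishes at $q$, and hence at $\theta$. Thus $\rank M(\theta)\leq d$. Identity \eqref{eq:power} holds with $r=-2\log|\theta|/\log q$.
\end{proof}

We pair this with two classical facts about negative powers; see \cite{FH} and \cite{Kar}. We need their strict forms, so we recall the proofs.

\begin{lem}\label{lem:kernels}
Let $r>0$.
\begin{enumerate}[label=\emph{\roman*.}]
\item If $w_1,\dots,w_N\in\HH^{d-1}$ are distinct, then the matrix with entries $[w_i,w_j]^{-r}$ is positive definite.
\item If $0<a_1<\dots<a_N$ and $0<b_1<\dots<b_N$, then the matrix with entries $(a_i+b_j)^{-r}$ is nonsingular.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:kernels}]
For the first part, write $w_i=\alpha_i(1,p_i)$, where $\alpha_i>0$ and the $p_i$ are distinct points of the open unit ball of $\R^{d-1}$. For real $\gamma_i$, the binomial series for $(1-p_i\cdot p_j)^{-r}$ gives
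\[
\sum_{i,j}\gamma_i\gamma_j[w_i,w_j]^{-r}
=\sum_{k\geq0}\frac{r(r+1)\cdots(r+k-1)}{k!}\,\Big|\sum_i\gamma_i\alpha_i^{-r}p_i^{\otimes k}\Big|^2.
\]
If this vanishes, then $\sum_i\gamma_i\alpha_i^{-r}h(p_i)=0$ for every polynomial $h$. Interpolation then forces all $\gamma_i=0$.

For the second part, write $(a+b)^{-r}=\int_0^\infty e^{-at}e^{-bt}\,\nu(dt)$ with $\nu(dt)=t^{r-1}dt/\Gamma(r)$. By the integral form of the Cauchy--Binet formula, the determinant equals
\[
\int_{0<t_1<\dots<t_N}\det[e^{-a_it_k}]\,\det[e^{-b_jt_k}]\;\nu(dt_1)\cdots\nu(dt_N).
\]
A nontrivial combination of $N$ distinct real exponentials has at most $N-1$ real zeros. So the integrand never vanishes on this connected region, and the integral is nonzero.
\end{proof}

\subsection{Points in hyperbolic space}

We now prove the central estimate. Its last step adapts Gerzon's dimension count for equiangular lines \cite{LS}. The same number $d(d+1)/2$ is known to bound two-distance sets in $\HH^{d-1}$ \cite{BBDS}; here the number of distances is unrestricted.

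\begin{lem}\label{lem:bound}
Let $q>1$, and let $w_1,\dots,w_N\in\HH^{d-1}$ be distinct points with $[w_i,w_j]\in q^\Z$ for all $i,j$. Then $N\leq d(d+1)/2$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
Suppose that $N>d(d+1)/2$, and write $[w_i,w_j]=q^{n_{ij}}$. Then $n_{ii}=0$ and $n_{ij}=n_{ji}\geq1$ for $i\neq j$. The Gram matrix $M(q)$ has rank at most $d$, so Lemma \ref{lem:conj} provides $\theta$ and $r$.

The matrix $M(\theta)$ is complex symmetric of rank at most $d$. Hence there are $z_1,\dots,z_N\in\mathbb C^d$ with $M(\theta)_{ij}=z_i^Tz_j$. Write
\[
H_i=z_i\bar z_i^{\,T}=A_i+\ii B_i,
\]
where $A_i$ is real symmetric and $B_i$ is real antisymmetric. Symmetric and antisymmetric matrices are orthogonal for the Frobenius inner product. Together with \eqref{eq:power}, this gives
\[
[w_i,w_j]^{-r}=|z_i^Tz_j|^2=\sum_{k,l}(H_i)_{kl}(H_j)_{kl}=\langle A_i,A_j\rangle-\langle B_i,B_j\rangle.
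\]
The real symmetric $d\times d$ matrices form a space of dimension $d(d+1)/2<N$. So $\sum_i\gamma_iA_i=0$ for some nonzero $\gamma\in\R^N$, and
\[
\sum_{i,j}\gamma_i\gamma_j[w_i,w_j]^{-r}=-\Big\langle\sum_i\gamma_iB_i,\sum_i\gamma_iB_i\Big\rangle\leq0.
\]
This contradicts Lemma \ref{lem:kernels}.i.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lattice}}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Let $\mu$ be a lattice law. By Lemma \ref{lem:atoms}, it is purely atomic and there is $q>1$ with $c(a,b)\in q^\Z$ for all atoms. Put $t_a=\frac12\log|a|$ and $w_a=(\cosh t_a,\sinh t_a)^T$. If $a$ and $b$ have the same sign, then
\[
c(a,b)=\cosh(t_a-t_b)=[w_a,w_b].
\]
Lemma \ref{lem:bound} with $d=2$ now proves the first part.

For the second part, a point mass is a lattice law, and so is a law on two points $a,b$ of the same sign, with $q=c(a,b)$. It remains to consider a support $\{ae^{-2s},a,ae^{2t}\}$ with $s,t>0$. The values of $c$ on distinct pairs are $\cosh s$, $\cosh t$, and $\cosh(s+t)$, and the last exceeds the product of the first two. So the law is a lattice law exactly when
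\begin{equation}\label{eq:cosh}
\cosh s=q^k,\qquad\cosh t=q^l,\qquad\cosh(s+t)=q^{k+m+l}
\end{equation}
for some $q>1$ and positive integers $k,m,l$. Replacing $q$ by a power, we can arrange that $\gcd(k,m,l)=1$. The support then determines the triple.

The first two equations in \eqref{eq:cosh} say that the support is \eqref{eq:three}. Given these, the third says that $q^m=1+\tanh s\tanh t$, which is \eqref{eq:q}. With $y=\log q>0$, equation \eqref{eq:q} is equivalent to
\[
\int_0^me^{y\tau}\,d\tau=\Big(\int_0^{2k}e^{-y\tau}\,d\tau\Big)^{1/2}\Big(\int_0^{2l}e^{-y\tau}\,d\tau\Big)^{1/2}.
\]
As $y$ runs over $(0,\infty)$, the left side increases strictly from $m$ to $\infty$, and the right side decreases strictly from $2\sqrt{kl}$ to $0$. There is thus exactly one solution if $m^2<4kl$, and none otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{thm:LLT}}

\begin{proof}[Proof of Theorem \ref{thm:LLT}]
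Condition \eqref{eq:moment} implies that $c(x_1,x_2)>0$ almost surely. If $\mu$ is not a lattice law, then Lemma \ref{lem:atoms} verifies the hypothesis of Proposition \ref{prop:block}, and the LLT follows from \eqref{eq:product}. By Theorem \ref{thm:lattice}, this covers every law whose support contains four points of the same sign.

Now let $\mu$ be a lattice law and put $\delta=\log q$. The support is finite, so $R_0$ takes its values in a finite set $F$. By \eqref{eq:Sc}, almost surely
\[
\log\|S_n\|\in(n-1)\log2+F+\delta\Z.
\]
Choose an interval $[b,b+\ell]$ with $\ell>0$ that is disjoint from $F+\delta\Z$. Let $y_n\in[0,\delta)$ be congruent to $b+(n-1)\log2-n\lambda$ modulo $\delta$. Then \eqref{eq:gap} holds. Since $(y_n)$ is bounded, this rules out the LLT.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hyp}}

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
The upper bound follows from Lemmas \ref{lem:atoms} and \ref{lem:bound}. The criterion for the LLT then follows by the proof of Theorem \ref{thm:LLT}, since Lemma \ref{lem:atoms} and \eqref{eq:Sc} cover both models.

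For the lower bound, let $\varphi=(1+\sqrt5)/2$ and consider on $\R^d$ the form
\[
B(x,y)=\frac{\varphi^2}4\Big(\sum_ix_i\Big)\Big(\sum_iy_i\Big)-\sum_ix_iy_i.
\]
Its eigenvalues are $\varphi^2d/4-1>0$, which is simple, and $-1$. So it is equivalent to $[\,\cdot\,,\cdot\,]$. For $i<j$ and $k<l$, the standard basis vectors satisfy
\[
B(e_i+e_j,e_k+e_l)=\varphi^2-|\{i,j\}\cap\{k,l\}|.
\]
This equals $\varphi^{-1}$, $\varphi$, or $\varphi^2$ according as the intersection has $2$, $1$, or $0$ elements. The $d(d-1)/2$ vectors $\sqrt\varphi\,(e_i+e_j)$ are therefore unit vectors for $B$ whose mutual products are $\varphi^2$ or $\varphi^3$. These products are positive, so the vectors lie on one sheet of the hyperboloid. Any law on them is a lattice law with $q=\varphi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $\xi_j=(u_j,v_j)$ and $f\big((u,v),(u',v')\big)=\log|v'^Tu|$. By \eqref{eq:product} and Proposition \ref{prop:block}, it suffices to derive a contradiction from the assumption that $W\in\delta\Z$ almost surely. Put $q=e^\delta$.

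Subtract from $W$ the same expression with $\xi_1$ replaced by an independent copy. This shows that, for independent copies $\xi,\xi',\eta,\eta'$ of $\xi_1$,
\begin{equation}\label{eq:cross}
f(\xi,\eta)-f(\xi,\eta')-f(\xi',\eta)+f(\xi',\eta')\in\delta\Z\quad\text{almost surely}.
\end{equation}
Draw two independent infinite samples. From now on, let $u_i$ denote the first components in one sample and $v_j$ the second components in the other. Fix a typical realization. Then all $v_j^Tu_i$ are nonzero, and \eqref{eq:cross} gives
\begin{equation}\label{eq:scaled}
|v_j^Tu_i|\in\alpha_i\beta_j\,q^\Z,
\end{equation}
with $\alpha_i=|v_1^Tu_i|$ and $\beta_j=|v_j^Tu_1|/|v_1^Tu_1|$. A relation of the form \eqref{eq:scaled} persists if we rescale the vectors, or replace $u_i,v_j$ by $Gu_i,(G^T)^{-1}v_j$ with $G$ invertible.

Under the first hypothesis, the samples contain nine distinct ranges $\R u_i$ and nine distinct kernels $v_j^\perp$, and no range equals a kernel. Remove some other point of the projective line and identify what remains with $\R$. Comparing the medians of the two families, we see that the five lowest points of one lie strictly below the five highest points of the other. So five ranges and five kernels lie in two disjoint arcs. After a linear change of coordinates, rescaling, and relabeling, we have
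\[
u_i=(a_i,1)^T,\quad v_j=(1,b_j)^T,\qquad 0<a_1<\dots<a_5,\quad 0<b_1<\dots<b_5.
\]
If $Y_1$ has positive entries, then any five distinct ranges and five distinct kernels already have this form after rescaling and relabeling.

In both cases, \eqref{eq:scaled} gives integers $n_{ij}$ such that
\[
M(q)_{ij}=q^{n_{ij}}=\frac{a_i+b_j}{\alpha_i\beta_j},\qquad1\leq i,j\leq5,
\]
and this matrix has rank two. For $i<i'$ and $j<j'$,
\[
(a_i+b_{j'})(a_{i'}+b_j)-(a_i+b_j)(a_{i'}+b_{j'})=(a_{i'}-a_i)(b_{j'}-b_j)>0,
\]
so $n_{ij}+n_{i'j'}<n_{ij'}+n_{i'j}$. Undoing an inversion of $\pi$ therefore strictly decreases $\sum_in_{i\pi(i)}$, and Lemma \ref{lem:conj} applies with $d=2$.

Thus $M(\theta)$ has rank at most two, and its entrywise product with its complex conjugate has rank at most four. By \eqref{eq:power}, the entries of this product are $(\alpha_i\beta_j)^r(a_i+b_j)^{-r}$. Lemma \ref{lem:kernels}.ii shows that its rank is five, a contradiction.
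\end{proof}

\section{Examples}\label{sec:examples}

All three examples concern the matrices \eqref{eq:hill}. Only the support matters, so the atoms may carry any positive weights.

\begin{example}\label{ex:golden}
\emph{Three positive atoms and the golden ratio}\\
For $(k,m,l)=(1,1,1)$, equation \eqref{eq:q} reduces to $q^2=q+1$, so $q=\varphi$. The LLT therefore fails for every law on
\[
\{\kappa^{-1},\,1,\,\kappa\},\qquad\kappa=\big(\varphi+\sqrt\varphi\,\big)^2\approx8.352.
\]
When all three points have positive mass, Proposition \ref{prop:MP} shows that the CLT is nevertheless nondegenerate.
\end{example}

\begin{example}\label{ex:plastic}
\emph{Four atoms and the plastic number}\\
Let $\rho\approx1.3247$ be the real root of $\rho^3=\rho+1$. It also satisfies $\rho^5=\rho^4+1$, since $z^5-z^4-1=(z^3-z-1)(z^2-z+1)$. In the coordinate $x=(1+\tau)/(1-\tau)$, formula \eqref{eq:c} becomes
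\[
c(x,x')=\frac{|1-\tau\tau'|}{\sqrt{|1-\tau^2|\,|1-\tau'^2|}}.
\]
Take $\tau\in\{0,\ \rho^{-5/2},\ -\rho^{-3/2},\ \rho^{1/2}\}$. Apart from $1$, the values of $1-\tau\tau'$, including those with $\tau=\tau'$, are
\begin{align*}
1-\rho^{-5}&=\rho^{-1},&1-\rho^{-3}&=\rho^{-2},&1-\rho&=-\rho^{-4},\\
1+\rho^{-4}&=\rho,&1-\rho^{-2}&=\rho^{-3},&1+\rho^{-1}&=\rho^2.
\end{align*}
So \eqref{eq:lattice} holds with $q=\sqrt\rho$, and the LLT fails for every law on these four points. They are approximately $1$, $2.961$, $0.2078$, and $-14.25$.
\end{example}

\begin{example}
\emph{Rational atoms}\\
Assume \eqref{eq:moment}, and suppose that $\mu$ has three atoms of the same sign with rational ratios. Then the LLT holds. Otherwise these atoms would satisfy \eqref{eq:cosh} with coprime exponents. The squares of the three values in \eqref{eq:cosh} are rational by \eqref{eq:c}, so $q^2$ would be rational. Every conjugate of $q$ would then have modulus $q>1$, contradicting Lemma \ref{lem:conj} with $N=3$ and $d=2$. For instance, the LLT holds for the uniform law on $\{1,2,3\}$ and fails for the uniform law on $\{1,2\}$.
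\end{example}

\end{document}
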